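\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\mathR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ep}{ep}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tridiag}{tridiag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Asynchronous Richardson iterations for symmetric systems:\\
Graded momentum and acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chow, Frommer and Szyld proved that the second order Richardson method
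converges under arbitrary delays if its momentum parameter is very small.
We let the momentum vary from one unknown to the next. We assume that the
iteration matrix is symmetric, that the first order method satisfies the
Chazan--Miranker condition, and that each processor has the current values of
its own unknowns. The known restriction is then needed only near the
interfaces between processors. At graph distance $\delta$ from them, the
momentum may be as large as $1-O(\Lambda/\delta)$, where $\Lambda$ is
polylogarithmic in the number of unknowns and in the reciprocal of the spectral
gap. No bound on the delays is used, and the exponent of $\delta$ cannot be
improved. For the Poisson problem with $N$ points per direction, split into a
fixed number of equal boxes, the method needs $N(\log N)^{O(1)}$ epochs to
reach a fixed accuracy. In contrast, already in two dimensions with two
processors, constant parameters that converge under all delays have a
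worst-case convergence factor $1-O(N^{-2})$. The constants in our estimates
are large, so the gain is an asymptotic one.
\end{abstract}

\section{Introduction}

In an asynchronous iterative method, a processor never waits for the others.
It keeps updating its part of the solution with whatever values have reached
it, however old they are. This removes idle time, but it also narrows the
choice of methods that are guaranteed to converge; see \cite{BT,FS} for
background. For a linear fixed point equation $x=Tx+c$, Chazan and
Miranker \cite{CM} showed that all asynchronous iterations converge exactly
when $\rho(|T|)<1$, where $\rho$ is the spectral radius and absolute values
are taken entrywise.

Chow, Frommer and Szyld \cite{CFS} applied this criterion to the second order
Richardson method
\begin{equation}\label{eq:sync}
x^{k+1}=(1+\beta)(T_\alpha x^k+\alpha c)-\beta x^{k-1},
\qquad T_\alpha=(1-\alpha)I+\alpha T .
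\end{equation}
For $T\ge0$ with real spectrum and $\rho=\rho(T)<1$, they proved asynchronous
convergence when
\begin{equation}\label{eq:CFS}
\alpha>0,\qquad |1+\beta|\,(|1-\alpha|+\alpha\rho)+|\beta|<1 .
\end{equation}
It is convenient to describe a momentum $\beta\in[0,1)$ by the
\emph{damping} $d=(1-\beta)/(1+\beta)$. For $\alpha=1$,
condition \eqref{eq:CFS} then reads $d>\rho$. The optimal synchronous choice
of Frankel \cite{Frankel} for the spectral interval $[-\rho,\rho]$ is
$\alpha=1$ and $d=\sqrt{1-\rho^2}$. As $\rho\to1$, the two requirements move
to opposite ends of the interval $(0,1]$.

In this paper each unknown $i$ has its own damping $d_i$. We assume that $T$
is symmetric and that only values owned by other processors can be out of
date. For $T\ge0$ and $\alpha=1$, our main result, Theorem~\ref{thm:main},
replaces the condition $d>\rho$ by
\[
d_i\ \ge\ \min\{d_*,\ \Lambda/\delta_i\}\quad\text{for some } d_*\in(\rho,1].
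\]
Here $\delta_i$ measures the distance from $i$ to the interfaces between
processors, and $\Lambda$ is polylogarithmic in $n/(d_*-\rho)$, with $n$ the
number of unknowns. The theorem also covers other values of $\alpha$ and
matrices with entries of both signs, provided $\rho(|T_\alpha|)<1$, and it
gives a rate of convergence. Delays may be unbounded, data may arrive out of
order, and the parameters do not depend on the schedule.

The larger parameter range permits acceleration. Let $\kappa=1/(1-\rho)$. For
Jacobi preconditioned finite difference diffusion problems with bounded
coefficient ratio, split into boxes of width at least $b$, the number of
epochs is $\sqrt\kappa+\kappa/b$ up to logarithmic factors
(Corollary~\ref{cor:pde}). The first order method needs of the order of
$\kappa$ epochs. For the five point Laplacian on two processors, we show that
constant parameters which converge under all delays give no such gain
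(Proposition~\ref{prop:constant}). We also show that the decay $1/\delta_i$
cannot be replaced by a higher power (Proposition~\ref{prop:profile}).

Apart from \cite{CFS}, the closest results allowing unbounded delays are those
for momentum methods in \cite{HHHS,PSBH,PZH}. They treat nonlinear, diagonally
dominant problems by a maximum norm contraction. For the heavy ball method,
which is \eqref{eq:sync}, the condition in \cite{PZH} keeps $\beta$ below half
the step size times the dominance margin. G\"urb\"uzbalaban et al.\
\cite{DREAM} show that the heavy ball method with constant parameters loses
its acceleration under any fixed positive delay, and they recover acceleration
with another momentum method that is tuned to the delay. Accelerated rates are
also known for randomized coordinate methods with bounded delays
\cite{CT,HFY}. A Chebyshev scheme that tolerates straggling workers is studied
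in \cite{KXHS}. We are not aware of an earlier proof that a second order
Richardson iteration can be accelerated under arbitrary delays.

Our proof shows that the response of a processor to data on its interface is
nonnegative at late times, up to a very small error. It is guided by the
diffusion phenomenon, by which damped waves come to resemble solutions of a
heat equation \cite{RTY}. Damping proportional to the inverse distance is a
known critical case in that theory \cite{ITY}. We need an entrywise statement
that holds on every weighted graph, and we derive it from an entropy
inequality related to those of Sa\u{g}lam \cite{Saglam} and of Conforti and
Tamanini \cite{ConTam}.

\section{The setting}

We solve $Ax=c$ with $A=I-T\in\mathR^{n\times n}$, and we assume that
\begin{equation}\label{eq:ass}
T \text{ is symmetric}\qquad\text{and}\qquad \nu:=\rho(|T_\alpha|)<1 .
\end{equation}
Then $A$ is nonsingular, and we write $x^*=A^{-1}c$. If $T\ge0$ and
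$\alpha>0$, we have $\nu\le|1-\alpha|+\alpha\rho$. Symmetry is needed only up
to a diagonal similarity, since rescaling the unknowns preserves the form of
the iteration below. In particular, the case $T=I-M^{-1}\hat A$ with $\hat A$
a Stieltjes matrix and $M$ its diagonal is included, for
$0<\alpha<2/(1+\rho)$.

The indices $1,\ldots,n$ are partitioned into blocks, one for each processor.
Write $T_\alpha=U+V$, where $U$ is the block diagonal part. At instant
$k\ge1$, a union $J_k$ of blocks is updated by
\begin{equation}\label{eq:async}
x_i^k=(1+\beta_i)\Big(\sum_j u_{ij}x_j^{k-1}+\sum_j v_{ij}x_j^{s_{ij}(k)}
+\alpha c_i\Big)-\beta_i y_i^{k-1},\qquad y_i^k=x_i^{k-1}\qquad(i\in J_k).
\end{equation}
The other components of $x$ and $y$ keep their values, and $x^0,y^0$ are
arbitrary. We impose only the usual conditions on the schedule:
\begin{equation}\label{eq:schedule}
0\le s_{ij}(k)\le k-1,\qquad \lim_{k\to\infty}s_{ij}(k)=\infty,\qquad
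\text{each $i$ lies in infinitely many $J_k$.}
\end{equation}

Progress is measured in epochs. Let $k_0=0$, and let $k_{m+1}$ be the first
instant such that every block is updated in $(k_m,k_{m+1}]$ and
$s_{ij}(k)\ge k_m$ for all $i,j$ and all $k\ge k_{m+1}$. Put
$\ep(k)=\max\{m:k_m\le k\}$. By \eqref{eq:schedule}, $\ep(k)\to\infty$. For
the synchronous schedule, $\ep(k)=k$.

The \emph{interface} $\Gamma$ is the set of indices of the nonzero rows of
$V$, which are also those of its nonzero columns. With distances taken in the
graph of $T$, define
\[
\delta_i=\min\{n,\ 1+\dist(i,\Gamma)\},\qquad
d_i=\frac{1-\beta_i}{1+\beta_i},\qquad B=\diag(\beta_i),\qquad D=\diag(d_i).
\]
The range $0\le\beta_i<1$ corresponds to $0<d_i\le1$.

Between matrices, $\ge$ is the entrywise order and $\succeq$ is the
semidefinite order. The norm $\|\cdot\|$ is Euclidean, $\one$ is the vector of
ones, and $a_-=\max\{-a,0\}$. Implied constants are absolute unless stated
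otherwise.

\section{First order Richardson}

If $B=0$, then \eqref{eq:async} is the first order method, which converges by
\eqref{eq:ass} and \cite{CM}. We will compare the second order method with the
continuous time version $\dot x=-Hx$ of a first order method. Throughout this
section, $H$ is symmetric positive semidefinite with nonpositive off-diagonal
entries, so that $e^{-tH}\ge0$ and $\|e^{-tH}\|\le1$ for $t\ge0$. We fix
indices $i,j$ and put
\[
f(t)=(e^{-tH})_{ij}\in[0,1].
\]

The first lemma says that $f$ varies slowly unless it is extremely small. Its
lower bound on $f'$ means that $f(t)^{1/t}$ is nondecreasing, which is the
continuous time form of \cite[Theorem~1.3]{Saglam}. The argument bounds a
conserved energy by an entropy, as is done for Schr\"odinger bridges in
\cite{ConTam}.

\begin{lemma}\label{lem:harnack}
For $t>0$ we have $t\,|f'(t)|\le f(t)\log(1/f(t))$, where the right-hand side
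is read as $0$ if $f(t)=0$.
\end{lemma}

\begin{proof}
Take positive vectors $a,b$. For $0\le s\le t$ the vectors $u=e^{-sH}a$ and
$v=e^{-(t-s)H}b$ are positive, and $E=u^THv=a^THe^{-tH}b$ does not depend on
$s$. Put
\[
\Phi(s)=\sum_k u_kv_k\log\frac{v_k}{u_k},\qquad
Y(s)=\sum_{k<l}|H_{kl}|\big(\sqrt{u_kv_l}-\sqrt{u_lv_k}\big)^2 .
\]
From $u'=-Hu$, $v'=Hv$ and the symmetry of $H$ we get
\[
\Phi'=2E+\sum_{k<l}|H_{kl}|\,(u_kv_l-u_lv_k)\log\frac{u_kv_l}{u_lv_k}
\ \ge\ 2E+4Y,
\]
because $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ for $x,y>0$. The vector $g$
with $g_k=\sqrt{u_kv_k}$ satisfies $0\le g^THg=E+Y$. Thus
$Y\ge\max\{0,-E\}$, which gives $\Phi'\ge2|E|$ and
$2t|E|\le\Phi(t)-\Phi(0)$. Now let $a$ and $b$ tend to the $i$th and $j$th
unit vectors. Then $E\to-f'(t)$, $\Phi(0)\to f(t)\log f(t)$ and
$\Phi(t)\to-f(t)\log f(t)$.
\end{proof}

The next lemma will bound the corrections caused by momentum in terms of
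$f(t)$ itself.

\begin{lemma}\label{lem:derivatives}
Let $0<\gamma\le1$, and let $Q(\xi)$ be an entire function whose values are
diagonal matrices, with $\|Q(\xi)\|\le|\xi|^2/\gamma$ for $|\xi|\le1$. Put
$F(z,\xi)=(e^{-z(H+Q(\xi))})_{ij}$. If $L\ge21$ is an integer and
\begin{equation}\label{eq:late}
\gamma t\ge(250\,L\log L)^2,
\end{equation}
then
\[
\sum_{m=1}^L\frac1{m!}\,\big|\partial_z^m\partial_\xi^mF(t,0)\big|
\ \le\ f(t)+e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=e^{-L}$. Since $x\log(1/x)\le L(x+\varepsilon)$ on $[0,1]$,
Lemma~\ref{lem:harnack} gives $|f'(s)|\le(2L/t)(f(s)+\varepsilon)$ for
$s\ge t/2$. Hence
\begin{equation}\label{eq:slow}
f(s)\le(f(t)+\varepsilon)\,e^{2L|s-t|/t}\qquad(s\ge t/2).
\end{equation}
The product formula $e^{-z(H+Q)}=\lim_{k}(e^{-zH/k}e^{-zQ/k})^k$ shows that
$|F(z,\xi)|\le e^{|z|\|Q(\xi)\|}$ for $\re z\ge0$. As $Q$ is diagonal and
$e^{-sH/k}\ge0$, it also shows that $|F(s,\xi)|\le e^{s\|Q(\xi)\|}f(s)$ for
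real $s\ge0$.

Fix $\xi$ with $|\xi|\le\sqrt{\gamma/t}$, so that $\|Q(\xi)\|\le1/t$. By these
two bounds and \eqref{eq:slow}, the subharmonic function
\[
\Psi(w)=\log\frac{|F(t+tw/2,\xi)|}{e^{3/2}(f(t)+\varepsilon)}
\]
is at most $L|w|$ on the circle $|w|=1$ and on the segment $[-1,1]$. For
$\omega=re^{\ii\varphi}$ with $0<r\le1$ and $|\varphi|\le\pi/2$, consider the
harmonic function
\[
\re\big(\omega\log(e/\omega)\big)
=r\big(\cos\varphi\,\log(e/r)+\varphi\sin\varphi\big).
\]
It extends continuously to $\omega=0$. It is at least $r$ on the boundary of
this half disc, and at most $r(3+\log(1/r))$ inside. The maximum principle,
with $\omega=\mp\ii w$ in the upper and lower half discs, therefore yields
\[
\Psi(w)\le L|w|\big(3+\log(1/|w|)\big)\qquad(0<|w|\le1).
\]
For $1\le m\le L$ and $|w|=m/(L\log L)$ this is at most $3m$, since
$\log L\ge3$. Cauchy's estimate with radii $mt/(2L\log L)$ in $z$ and
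$\sqrt{\gamma/t}$ in $\xi$, together with $m!\le m^m$, gives
\[
\frac1{m!}\big|\partial_z^m\partial_\xi^mF(t,0)\big|
\le e^{3/2}(f(t)+\varepsilon)\Big(\frac{2e^3L\log L}{\sqrt{\gamma t}}\Big)^m
\le e^{3/2}(f(t)+\varepsilon)\,6^{-m}.
\]
Summing over $m$ proves the lemma, because $e^{3/2}<5$.
\end{proof}

\section{Second order Richardson}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Assume \eqref{eq:ass}, choose $d_*\in(\nu,1]$, and put
\[
\chi=\frac{20\,n}{d_*-\nu},\qquad \Lambda=C\,(\log\chi\,\log\log\chi)^2 .
\]
Suppose that
\begin{equation}\label{eq:cond}
\min\{d_*,\ \Lambda/\delta_i\}\ \le\ d_i\ \le\ 1,\qquad i=1,\ldots,n .
\end{equation}
Then \eqref{eq:async} converges to $x^*$ for all initial vectors and all
schedules satisfying \eqref{eq:schedule}. Moreover,
\begin{equation}\label{eq:rate}
\|x^k-x^*\|\le\chi^{C}e^{-\eta\ep(k)}\big(\|x^0-x^*\|+\|y^0-x^*\|\big),
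\end{equation}
where
\[
\eta=\frac{d_*\lambda}{20},\qquad
\lambda=\min\Big\{\min_i d_i,\ \lmin\big(D^{-1}(d_*I-|T_\alpha|)\big)\Big\}>0 .
\]
\end{theorem}

Two special cases show how this relates to \cite{CFS}. Let $T\ge0$ be
symmetric. If $\beta_i=\beta\ge0$ for all $i$, then \eqref{eq:CFS} says that
$d>|1-\alpha|+\alpha\rho$, and \eqref{eq:cond} holds with $d_*=d$. If instead
$\alpha=d_*=1$, then \eqref{eq:cond} asks for the first order method where
$\delta_i\le\Lambda$, and elsewhere it allows
\[
0\le\beta_i\le\frac{\delta_i-\Lambda}{\delta_i+\Lambda}.
\]
In particular, the optimal synchronous parameters may be used at every unknown
with $\delta_i\ge\Lambda/\sqrt{1-\rho^2}$.

\subsection{The impulse response}

For a symmetric matrix $S$, define $K_S(0)=0$, $K_S(1)=I+B$ and
\[
K_S(t+1)=(I+B)\,S\,K_S(t)-B\,K_S(t-1),\qquad t=1,2,\ldots .
\]
For large $\re p$, this recurrence gives
\begin{equation}\label{eq:transform}
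\sum_{t\ge1}K_S(t)e^{-pt}=R_S(p):=\big((\cosh p)I+(\sinh p)D-S\big)^{-1}.
\end{equation}
The function $(\cosh p+d_i\sinh p)^{-1}$ is the transform of the sequence
$h_i$ with $h_i(2l+1)=(1+\beta_i)(-\beta_i)^l$ and $h_i(2l)=0$, $l\ge0$.
Expanding \eqref{eq:transform} in a Neumann series, we obtain
\begin{equation}\label{eq:walks}
K_S(t)_{ij}=\sum_\pi S_\pi\,h_\pi(t),\qquad
S_\pi=\prod_{l=1}^{m-1}S_{i_li_{l+1}},\qquad h_\pi=h_{i_1}*\cdots*h_{i_m}.
\end{equation}
The sum runs over the walks $\pi=(i_1,\ldots,i_m)$, $m\ge1$, from $i$ to $j$
in the graph of $S$. Note that $h_\pi(t)=0$ unless $t-m$ is even and
nonnegative.

We will twice pass to a matrix of doubled size, with damping $\diag(D,D)$. For
symmetric $X,Y\ge0$, an orthogonal change to sums and differences shows that
\begin{equation}\label{eq:double}
\tilde S=\begin{bmatrix}X&Y\\Y&X\end{bmatrix}\quad\text{has}\quad
K_{\tilde S}=\begin{bmatrix}K^+&K^-\\K^-&K^+\end{bmatrix},\qquad
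K^+\pm K^-=K_{X\pm Y},\qquad\rho(\tilde S)=\rho(X+Y).
\end{equation}
Here $K^+$ and $K^-$ collect the walks with an even and an odd number of
factors from $Y$, respectively.

\begin{lemma}\label{lem:resolvent}
Let $S$ be symmetric with $\rho(S)\le1$, and let $0<\gamma\le d_i\le1$ for
all $i$. Then
\begin{itemize}
\item[(i)] $R_S$ is analytic for $\re p>0$, and $\|K_S(t)\|\le6t^2$;
\item[(ii)] if $\re p\ge-\gamma/2$ and $\sin(\im p)\ne0$, then $R_S(p)$ exists
and $\|R_S(p)\|\le2/(\gamma\,|\sin(\im p)|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p=a+\ii b$. Every point in the numerical range of the matrix inverted in
\eqref{eq:transform} has the form $\psi=\cosh p+d\sinh p-\sigma$ with
$d\in[\gamma,1]$ and $\sigma\in[-1,1]$. We have
\begin{equation}\label{eq:imag}
\im\psi=\cosh a\,\sin b\,(d+\tanh a),
\end{equation}
which gives (ii). For $a>0$ we have $\psi\ne0$, by \eqref{eq:imag} if
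$\sin b\ne0$, and because $\cosh a+d\sinh a>1$ otherwise. With $z=e^p$ it
follows that $\psi=(1+d)(z-z_1)(z-z_2)/(2z)$, where $|z_1|,|z_2|\le1$. Hence
$|\psi|\ge(e^a-1)^2/(2e^a)\ge a^2/2$, and $\|R_S(p)\|\le2/a^2$. Cauchy's
estimate with $a=1/t$ gives $\|K_S(t)\|\le2et^2$.
\end{proof}

The main step is the following lemma. Its constants do not depend on the size
or the graph of $S$.

\begin{lemma}\label{lem:positive}
There is an absolute constant $C_1\ge1$ such that the following holds. Let
$S\ge0$ be symmetric with $\rho(S)\le1$, let $0<\gamma\le d_i\le1$ for all
$i$, and let $L\ge21$ and $t$ be integers satisfying \eqref{eq:late}. Then
\[
K_S(t)_{ij}\ge-C_1\gamma^{-2}e^{-L}\qquad\text{for all } i,j .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:double} with $X=0$ and $Y=S$, it suffices to treat matrices $S$
with a bipartite graph. Then, by \eqref{eq:walks}, $K_S(t)_{ij}$ vanishes for
all $t$ of one parity. For $t$ of the other parity, $e^{pt}R_S(p)_{ij}$ has
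period $\ii\pi$, and
\[
K_S(t)_{ij}=\frac1{\pi\ii}\int_{1-\ii\pi/2}^{1+\ii\pi/2}e^{pt}R_S(p)_{ij}\,dp .
\]

Put $r=\gamma/25$, so that $rt\ge4L$. Let $\mathcal C$ be the contour,
oriented upwards, formed by the arc $|p|=1/t$, $|\arg p|\le3\pi/4$, and the two
rays $\arg p=\pm3\pi/4$, $|p|\ge1/t$. Let $\mathcal C_0$ be its part with
$|p|\le r$. By Lemma~\ref{lem:resolvent}, we may move the path of integration
to $\mathcal C_0$, extended by vertical segments up to $\im p=\pm\pi/2$. The
two horizontal pieces cancel by periodicity. On the vertical segments,
$|e^{pt}|=e^{-rt/\sqrt2}\le e^{-L}$ and $\|R_S(p)\|=O(\gamma^{-2})$. Therefore
\begin{equation}\label{eq:contour}
K_S(t)_{ij}=\frac1{\pi\ii}\int_{\mathcal C_0}e^{pt}R_S(p)_{ij}\,dp
+O(\gamma^{-2}e^{-L}).
\end{equation}

Define
\[
H=D^{-1/2}(I-S)D^{-1/2},\qquad Q(\xi)=(\sinh\xi-\xi)I+(\cosh\xi-1)D^{-1},
\]
and $W(p,\xi)=(pI+H+Q(\xi))^{-1}$. Then $R_S(p)=D^{-1/2}W(p,p)D^{-1/2}$.
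Lemma~\ref{lem:derivatives} applies to $H$ and $Q$, since
$\|Q(\xi)\|\le(e^{|\xi|}-1-|\xi|)/\gamma\le|\xi|^2/\gamma$ for $|\xi|\le1$.

For $p\in\mathcal C$ we have $\|(pI+H)^{-1}\|\le\sqrt2/|p|$. If
$|\xi|\le e\min\{|p|,r\}$, then $\|Q(\xi)\|\le e^2|p|/25<0.3\,|p|$, and so
$\|W(p,\xi)\|\le3/|p|$. The coefficients of the expansion
$W(p,\xi)=\sum_m\xi^mW_m(p)$ thus satisfy
\begin{equation}\label{eq:Wm}
\|W_m(p)\|\le\frac3{|p|}\,\big(e\min\{|p|,r\}\big)^{-m}.
\end{equation}
On $\mathcal C_0$ this gives
$\|W(p,p)-\sum_{m=0}^Lp^mW_m(p)\|\le3e^{-L}/|p|$, and we have
$\int_{\mathcal C}|e^{pt}|\,|dp|/|p|=O(1)$. On
$\mathcal C\setminus\mathcal C_0$, for $m\le L$, it gives
\[
\|e^{pt}p^mW_m(p)\|\le\frac{3e^{-m}}{|p|}\Big(\frac{|p|}r\Big)^m
e^{-|p|t/\sqrt2}\le\frac{3e^{-m}}{|p|}\,e^{-L|p|/r},
\]
where we used $(|p|/r)^m\le e^{L|p|/r}$ and $rt\ge4L$. The integral of the
last expression over $\mathcal C\setminus\mathcal C_0$ is $O(e^{-m-L})$.
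Consequently,
\[
\int_{\mathcal C_0}e^{pt}W(p,p)\,dp
=\sum_{m=0}^L\int_{\mathcal C}e^{pt}p^mW_m(p)\,dp+O(e^{-L}).
\]

For small $\xi$, the spectrum of $-H-Q(\xi)$ lies to the left of $\mathcal C$.
Hence $\frac1{2\pi\ii}\int_{\mathcal C}e^{pz}W(p,\xi)_{ij}\,dp=F(z,\xi)$ for
$z>0$, with $F$ as in Lemma~\ref{lem:derivatives}. We differentiate this
identity $m$ times in each variable and insert the result in
\eqref{eq:contour}, to find
\[
K_S(t)_{ij}=\frac2{\sqrt{d_id_j}}\Big(f(t)
+\sum_{m=1}^L\frac{\partial_z^m\partial_\xi^mF(t,0)}{m!}\Big)
+O(\gamma^{-2}e^{-L}).
\]
By Lemma~\ref{lem:derivatives}, the expression in large parentheses is at
least $-e^{-L}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $L=\lceil7\log\chi+\log(5120\,C_1)\rceil\ge21$, and take $C$ so large that
$\Lambda\ge2(250L\log L)^2$ for all $\chi\ge20$. Since $\delta_i\le n$ and
$D\preceq I$, we have $1/\chi\le\lambda\le1$ and
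$\chi^{-2}/20\le\eta\le1/20$. By the definition of $\lambda$,
\begin{equation}\label{eq:lambda}
d_*I-|U|-|V|\succeq\lambda D,\qquad D\succeq\lambda I .
\end{equation}
Since $x^T|U|x\le|x|^T(|U|+|V|)|x|$, we also have
$d_*I-|U|\succeq\lambda D$.

Write $U=X-Y$, where $X$ and $Y$ are the entrywise positive and negative parts
of $U$, and take $\tilde S$ and $K^\pm$ from \eqref{eq:double}. Then
$K:=K_U=K^+-K^-$ and $K_{|U|}=K^++K^-$.

\medskip\noindent\emph{Step 1: late times.} Put
\[
\theta_i=\cosh2\eta-d_i\sinh2\eta,\qquad
d_i'=\frac{d_i-\tanh2\eta}{1-d_i\tanh2\eta}.
\]
As $2\eta\le\lambda/10$, we have $\theta_i\ge\max\{1/2,\ d_*-\lambda d_i\}$ and
$d_i/2\le d_i'\le1$. Let $\Theta$ be the diagonal matrix of size $2n$ formed by
two copies of $\diag(\theta_i)$. Then $\Theta\succeq\tilde S$, so the
nonnegative matrix $S'=\Theta^{-1/2}\tilde S\,\Theta^{-1/2}$ has
$\rho(S')\le1$. The identity
\[
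\cosh(p-2\eta)+d_i\sinh(p-2\eta)=\theta_i(\cosh p+d_i'\sinh p)
\]
and \eqref{eq:transform} show that
$e^{2\eta t}K_{\tilde S}(t)=\Theta^{-1/2}K'(t)\,\Theta^{-1/2}$, where $K'$ is
the impulse response of $S'$ with dampings $d_i'$.
Lemma~\ref{lem:resolvent} now gives
\begin{equation}\label{eq:decay}
\|K(t)\|,\ \|K_{|U|}(t)\|\le12\,t^2e^{-2\eta t}.
\end{equation}

Let $i,j\in\Gamma$ and $t>t_0:=\Lambda/d_*$. A walk that contributes to
$K^\pm(t)_{ij}$ starts in $\Gamma$ and has at most $t$ vertices, so it visits
only indices $l$ with $\delta_l\le t$. We may therefore replace $S'$ by its
principal submatrix on the two copies of these indices, which does not
increase the spectral radius. For these indices, \eqref{eq:cond} gives
$d_l\ge\Lambda/t$. Lemma~\ref{lem:positive} thus applies with
$\gamma=\frac12\max\{\Lambda/t,\lambda\}$, and yields
\begin{equation}\label{eq:almost}
K^\pm(t)_{ij}\ge-8C_1\lambda^{-2}e^{-L}e^{-2\eta t}
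\qquad(i,j\in\Gamma,\ t>t_0).
\end{equation}

\medskip\noindent\emph{Step 2: the gain on the interface.} Put
\[
\Delta=d_*I-\tfrac\lambda{10}D,\qquad\Omega=\Delta-|U|-e^\eta|V| .
\]
The matrix $|V|$ is supported on $\Gamma\times\Gamma$ and has norm at most
$\nu$, while $d_i\ge d_*>\nu$ on $\Gamma$. Hence $|V|\preceq D$. With
$e^\eta-1\le\lambda/10$ and \eqref{eq:lambda}, we get
$\Omega\succeq\frac12\lambda^2I$. So $\Omega$ and $\Delta-|U|$ are nonsingular
M-matrices, and the Neumann series for $(\Delta-|U|)^{-1}$ converges. We claim
that
\begin{equation}\label{eq:gain}
\sum_{t\ge1}e^{\eta t}|K(t)_{ij}|\le\big((\Delta-|U|)^{-1}\big)_{ij}
+\frac{\lambda^2}{8n}\qquad(i,j\in\Gamma).
\end{equation}

To prove this, start from the entrywise inequality
\begin{equation}\label{eq:split}
|K|\le K_{|U|}+2(K^+)_-+2(K^-)_- .
\end{equation}
Since $\sinh\eta\le2\eta=d_*\lambda/10$, we have
\begin{equation}\label{eq:factors}
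\cosh\eta-d_l\sinh\eta\ge\Delta_{ll}\ \text{ for all } l,\qquad
d_l\cosh\eta-\sinh\eta\ge\Delta_{ll}\ \text{ if } d_l\ge d_* .
\end{equation}
By \eqref{eq:decay}, formula \eqref{eq:transform} holds for $S=|U|$ at
$p=-\eta$. The first term of \eqref{eq:split} therefore contributes
\begin{equation}\label{eq:static}
\sum_{t\ge1}e^{\eta t}K_{|U|}(t)_{ij}
=\sum_\pi|U_\pi|\prod_{l\in\pi}(\cosh\eta-d_l\sinh\eta)^{-1},
\end{equation}
where vertices are counted with multiplicity. The series on the right
converges by \eqref{eq:factors}.

By \eqref{eq:almost}, the last two terms of \eqref{eq:split} contribute, over
all $t>t_0$, at most
\[
32C_1\lambda^{-2}e^{-L}/\eta\le640C_1\chi^4e^{-L}\le\chi^{-3}/8
\le\lambda^2/(8n).
\]
For $t\le t_0$, these two terms are at most $2\sum|U_\pi|\,h_\pi(t)_-$, summed
over the walks with at most $t_0$ vertices. On such a walk $\delta_l\le t_0$,
and hence $d_l\ge d_*$. Its product in \eqref{eq:static} equals
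$\sum_te^{\eta t}h_\pi(t)$. After adding twice the negative parts, we obtain at
most
\[
\sum_te^{\eta t}|h_\pi(t)|\le\prod_{l\in\pi}\sum_te^{\eta t}|h_l(t)|
=\prod_{l\in\pi}(d_l\cosh\eta-\sinh\eta)^{-1}.
\]
By \eqref{eq:factors}, every walk, short or long, thus contributes at most
$|U_\pi|\prod_{l\in\pi}\Delta_{ll}^{-1}$. These numbers add up to
$((\Delta-|U|)^{-1})_{ij}$, which proves \eqref{eq:gain}.

Now let
\[
w=\Omega^{-1}\one>0,\qquad Z=\sum_{t\ge1}e^{\eta(t+1)}|K(t)| .
\]
Then $\|w\|\le2\sqrt n/\lambda^2$. The vector $|V|w$ is supported on $\Gamma$,
and its entries sum to at most $2n/\lambda^2$. Furthermore,
$(\Delta-|U|)^{-1}\ge\Delta^{-1}\ge I$, so that
\[
e^\eta(\Delta-|U|)^{-1}|V|w=w-(\Delta-|U|)^{-1}\one\le w-\one .
\]
Together with \eqref{eq:gain} and $e^\eta\le2$, this gives
\begin{equation}\label{eq:contract}
(Z|V|w)_i\le w_i-\tfrac12\qquad(i\in\Gamma).
\end{equation}

\medskip\noindent\emph{Step 3: the asynchronous iteration.} By subtracting
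$x^*$, we may assume that $c=x^*=0$. Suppose that the block containing $i$ has
been updated $\ell$ times up to instant $k$. Let $\phi^{(t)}$ be the vector
supported on this block whose entries are the sums over $V$ in
\eqref{eq:async}, as used in the $t$th most recent of these updates. Since $K$
is block diagonal, solving the recurrence on the block gives
\begin{equation}\label{eq:duhamel}
x_i^k=\big(K(\ell+1)(I+B)^{-1}x^0-K(\ell)B(I+B)^{-1}y^0\big)_i
+\sum_{t=1}^\ell\big(K(t)\phi^{(t)}\big)_i .
\end{equation}
Every epoch contains an update of the block, so $\ell\ge\ep(k)$. By
\eqref{eq:decay}, the first term is at most $Ee^{-\eta\ep(k)}$ in modulus, with
a number $E=O(\eta^{-2})(\|x^0\|+\|y^0\|)$ that does not depend on $i$ or $k$.
For the same reason, the $t$th most recent update took place at an instant
$k'$ with $\ep(k')\ge\ep(k)-t$. The values in $\phi^{(t)}$ therefore come from
instants $s<k$ with $\ep(s)\ge\ep(k)-t-1$, and from indices in $\Gamma$.

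We show by induction on $k$ that $|x_j^k|\le2Ew_je^{-\eta\ep(k)}$ for all
$j\in\Gamma$. If this holds at all earlier instants, which is no assumption
for $k=0$, then \eqref{eq:duhamel} gives
\begin{equation}\label{eq:final}
|x_i^k|\le Ee^{-\eta\ep(k)}\big(1+2(Z|V|w)_i\big)\qquad\text{for every } i .
\end{equation}
For $i\in\Gamma$, inequality \eqref{eq:contract} completes the induction. So
\eqref{eq:final} holds for all $k$. By \eqref{eq:decay}, the entries of $Z$ are
$O(\eta^{-3})$. Since $n$, $1/\eta$ and $\|w\|$ are bounded by fixed powers of
$\chi$, estimate \eqref{eq:rate} follows if $C$ is large enough. \qed

\section{Discussion}

The analysis in \cite{CFS} bounds the entrywise absolute value of the
iteration matrix of size $2n$. It thereby allows a processor's own values to
be stale, and in that model the criterion of \cite{CM} is also necessary. We
use that the values within a block are current. Absolute values can then be
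taken after the local recurrence has been solved, which keeps the cancellation
between the coefficients $1+\beta_i$ and $-\beta_i$. If every unknown lies on
the interface, \eqref{eq:cond} reduces to $d_i>\nu$, and nothing is gained.

The exponent $\eta$ has the right order in the following situation. Let
$T\ge0$ and $\alpha=d_*=1$, and suppose that $\lambda\le\frac14\min_id_i$. Then
there is $x\ne0$ with $Ax=\lambda Dx$, and
\[
x^T\big((\cosh2\lambda)I-(\sinh2\lambda)D-T\big)x
\le\Big(\lambda+\frac{4\lambda^2}{\min_id_i}-2\lambda\Big)x^TDx\le0 .
\]
Hence $R_T$ has a pole in $[-2\lambda,0)$, and the synchronous iteration with
the same parameters has an eigenvalue of at least
$e^{-2\lambda}=e^{-40\eta}$. In this case the worst schedule loses at most a
constant factor in the asymptotic rate per epoch.

The theorem does not contain all of the result in \cite{CFS}. We do not treat
negative momentum. We also use symmetry, so block Jacobi preconditioners are
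in general not covered. Finally, we have not tried to make $C$ small. With the
value from our proof, $\Lambda$ exceeds the width of subdomains of practical
size.

\section{Behavior on model problems}

\subsection{Graded momentum}

On the grid $\{1,\ldots,N\}^q$, $N\ge2$, define the symmetric matrix $\hat A$ by
\[
x^T\hat Ax=\sum_{\{i,j\}}a_{ij}(x_i-x_j)^2+\sum_i\sigma_ix_i^2,\qquad
1\le a_{ij}\le\bar a,\quad0\le\sigma_i\le\bar a .
\]
The first sum runs over pairs of lattice neighbors, and $x=0$ outside the
grid. Let $M$ be the diagonal of $\hat A$, let $T=I-M^{-1}\hat A$, and put
$\kappa=1/(1-\rho)$.

\begin{corollary}\label{cor:pde}
Let the blocks be boxes with at least $b$ points on each side. Take
$\alpha=d_*=1$ and
\[
d_i=\min\Big\{1,\ \max\big\{\sqrt{1-\rho^2},\ \Lambda/\delta_i\big\}\Big\}.
\]
Then, for every schedule satisfying \eqref{eq:schedule}, the error of
\eqref{eq:async} is reduced by a factor $\varepsilon\in(0,1)$ after
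\[
O\big((\sqrt\kappa+\kappa/b)\,(\log N)^4\log(N/\varepsilon)\big)
\]
epochs. The implied constant depends only on $q$ and $\bar a$.
\end{corollary}

\begin{proof}
In this proof, constants may depend on $q$ and $\bar a$. The diagonal entries
of $M$ lie between two positive constants, so $\|x\|^2=O(\kappa)\,x^T\hat Ax$.
The discrete Poincar\'e inequality gives $\kappa=O(N^2)$. Hence
$\log\chi=O(\log N)$ and $\Lambda=O((\log N)^3)$.

Let $b'=\min\{b,\lceil\sqrt\kappa\rceil\}$, and consider a grid line within a
box. Each of its points lies in a run of $b'$ consecutive points of the line.
Comparing with the point of this run where $|x|$ is least, we get
\[
\max_{\rm line}x_i^2\le\frac2{b'}\sum_{\rm line}x_i^2
+2b'\sum_{\rm line}(x_i-x_{i+1})^2 .
\]
Also, $1/\delta_i$ is at most the sum of $1/(1+\dist(i,\mathcal F))$ over the
$2q$ faces $\mathcal F$ of the box containing $i$. Summing along the lines
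perpendicular to each face, and then over all boxes, gives
\[
\sum_i\frac{x_i^2}{\delta_i}
=O(\log N)\Big(\frac{\|x\|^2}{b'}+b'\,x^T\hat Ax\Big)
=O\big((\sqrt\kappa+\kappa/b)\log N\big)\,x^T\hat Ax .
\]
Now $\kappa^{-1/2}\le d_i\le(2/\kappa)^{1/2}+\Lambda/\delta_i$, and
$1/\lmin(D^{-1}A)$ is the maximum of $x^TDMx/x^T\hat Ax$. It follows that
$1/\lambda=O((\sqrt\kappa+\kappa/b)(\log N)^4)$. We apply
Theorem~\ref{thm:main} to the symmetric matrix $M^{1/2}TM^{-1/2}$.
\end{proof}

For the Poisson problem on a fixed number of equal boxes, $\kappa$ is of order
$N^2$ and $b$ is of order $N$. The bound is then
$O(N(\log N)^4\log(N/\varepsilon))$. Up to logarithmic factors, this is the
iteration count of the optimally tuned synchronous method.

\subsection{Constant momentum}

Our two negative results concern two processors that are mirror images of each
other. We let both update at every instant and read from the same instant
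$s(k)$. On a suitable invariant subspace, the error then satisfies
\begin{equation}\label{eq:reduced}
u^k=(I+B)\big(Su^{k-1}+v\,u_1^{s(k)}\mathbf e_1\big)-Bu^{k-2},
\qquad u^k\in\mathR^m,
\end{equation}
where $S$ is symmetric, $v$ is a scalar, and $\mathbf e_1$ is the first unit
vector. If $\rho(S)<1$ and all $d_i>0$, the argument around \eqref{eq:imag}
shows that $R_S$ has no poles in $\re p\ge0$. Then $K_S(t)$ decays
geometrically. Put $g(t)=vK_S(t)_{11}$ and $G(p)=vR_S(p)_{11}$. The following
lemma adapts the classical construction of divergent schedules in \cite{BT,CM}.

\begin{lemma}\label{lem:necessary}
Let $\rho(S)<1$ and $d_i>0$ for all $i$. If \eqref{eq:reduced} converges to $0$
for all initial vectors and all $s(k)$ as in \eqref{eq:schedule}, then
$\sum_t|g(t)|\le1$.
\end{lemma}

\begin{proof}
Let $g_+$ and $g_-$ be the sums of the positive and of the negative parts of
$g$, and suppose that $g_++g_->1$. Start with $u_1^0=1$ and run synchronously
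until $u_1$ has taken two values $a>b$. Then make a long series of updates in
which the $t$th from last reads $a$ if $g(t)\ge0$, and reads $b$ otherwise. This
produces a value $a'$ of $u_1$ arbitrarily close to $g_+a-g_-b$. A second
series, with $a$ and $b$ exchanged, produces a value $b'$ arbitrarily close to
$g_+b-g_-a$. We can thus achieve $a'-b'\ge a-b$. Repeating this with $a',b'$ in
place of $a,b$ gives a schedule with $s(k)\to\infty$ along which $u_1$ does not
converge.
\end{proof}

\begin{proposition}\label{prop:constant}
Let $T$ be the Jacobi matrix of the five point Laplacian on an $N\times N$
grid, $N=2m$, split into two strips of width $m$. Let $\alpha$ and
$\beta_i=\beta$ be real constants for which \eqref{eq:async} converges to $x^*$
for all initial vectors and all schedules satisfying \eqref{eq:schedule}. Then
the convergence factor for the synchronous schedule is at least $1-C_2/N^2$,
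where $C_2$ is an absolute constant.
\end{proposition}

\begin{proof}
Here $\rho=\cos(\pi/(N+1))$. Synchronous convergence means that the roots of
$z^2-(1+\beta)\sigma z+\beta$ lie in the open unit disc for every eigenvalue
$\sigma$ of $T_\alpha$. Thus $|\beta|<1$ and $\rho(T_\alpha)<1$, that is,
$d>0$ and $0<\alpha<2/(1+\rho)$.

Consider errors that equal $u_j\sin(\pi l/(N+1))$ at the $l$th point of the
$j$th grid line on either side of the cut. They satisfy \eqref{eq:reduced}
with $v=\alpha/4$ and $S=\tridiag(v,\,1-\alpha+\alpha\rho/2,\,v)$. The
eigenvalues of $S$ are eigenvalues of a principal submatrix of $T_\alpha$, so
$\rho(S)<1$. Solving the tridiagonal system gives, for $p>0$,
\[
G(p)=\frac{\sinh m\zeta}{\sinh(m+1)\zeta},\qquad
\cosh\zeta=2-\rho+\frac2\alpha(\cosh p-1+d\sinh p),\quad\zeta>0 .
\]

We claim that $d^2\ge c_0\alpha$ for all large $N$, with an absolute constant
$c_0>0$. Otherwise there is a sequence of examples with $N\to\infty$,
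$d^2/\alpha\to0$ and $\alpha\to\alpha_0\in[0,1]$. For each $s>0$ we then have
\[
G(\sqrt\alpha\,s)\to e^{-\zeta_0(s)},\qquad
\zeta_0(s)=2\operatorname{arsinh}
\Big(\sqrt{2/\alpha_0}\,\sinh\big(\sqrt{\alpha_0}\,s/2\big)\Big),
\]
where the argument of $\operatorname{arsinh}$ is $s/\sqrt2$ if $\alpha_0=0$.
By Lemma~\ref{lem:necessary}, the signed measures with mass $g(t)$ at the
points $\sqrt\alpha\,t$ have total variation at most $1$. A weak-$*$ limit
point on $[0,\infty)$ has total variation at most $1$ and Laplace transform
$e^{-\zeta_0}$. Since $\zeta_0(0)=0$, it is a probability measure. Its variance
is $-\zeta_0''(0)$, which vanishes because $\zeta_0$ is odd. So it is a point
mass, and $\zeta_0$ is linear. This is impossible, since $\zeta_0'(0)=\sqrt2$
while $\zeta_0(s)/s\to\sqrt{\alpha_0}\le1$ as $s\to\infty$.

Put $\tau=2\alpha(1-\rho)/d$. By the claim, both $\tau$ and $\tau/d$ are
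$O(N^{-2})$. For large $N$ we therefore have
\[
\cosh\tau-d\sinh\tau\le1+\tau^2-d\tau\le1-d\tau/2=1-\alpha(1-\rho).
\]
Hence $\cosh p+d\sinh p$ equals the eigenvalue $1-\alpha(1-\rho)$ of $T_\alpha$
for some $p\in[-\tau,0)$. Then $e^p\ge1-\tau$ is an eigenvalue of the
synchronous iteration. The finitely many remaining $N$ are covered by
enlarging $C_2$.
\end{proof}

\subsection{Weaker damping}

\begin{proposition}\label{prop:profile}
Let $T=\tridiag(\frac12,0,\frac12)$ have size $n=2m$ and be split into two
halves. Let $\alpha=1$, and let $d_j\in(0,1]$ be the damping at the two
unknowns with $\delta_i=j$. There are absolute constants $c_1>0$ and $m_0$
such that, if $m\ge m_0$ and $\sum_{j=1}^m(jd_j)^2\le c_1m$, then
\eqref{eq:async} fails to converge for some initial vectors and some schedule
satisfying \eqref{eq:schedule}.
\end{proposition}

\begin{proof}
Mirror symmetric errors satisfy \eqref{eq:reduced} with $v=\frac12$ and
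$S=\tridiag(\frac12,0,\frac12)$. By Lemma~\ref{lem:necessary}, it suffices to
show that $|G(\ii\omega)|>1$ for $\omega=3\pi/(4(m+1))$. Put
$\varphi_j=\sin((m+1-j)\omega)$, and define $u_0,\ldots,u_{m+1}$ by
$u_{m+1}=0$, $u_m=\varphi_m$ and
\begin{equation}\label{eq:mode}
u_{j-1}+u_{j+1}=2(\cos\omega+\ii d_j\sin\omega)\,u_j,\qquad1\le j\le m .
\end{equation}
Then $u_1=G(\ii\omega)u_0$. Multiplying \eqref{eq:mode} by $\bar u_j$, taking
real parts and summing gives
\begin{equation}\label{eq:form}
|u_0|^2-|u_1|^2=|u_0-u_1|^2+2\sum_{j=2}^{m+1}|u_{j-1}-u_j|^2
-4(1-\cos\omega)\sum_{j=1}^m|u_j|^2 .
\end{equation}
The same identity holds for $\varphi$, which solves \eqref{eq:mode} with
$d_j=0$, and $\varphi_0^2-\varphi_1^2=-\frac12\sin2\omega$.

Variation of constants shows that $r=u-\varphi$ satisfies
\[
r_j=2\ii\sum_{l=j+1}^m\sin((l-j)\omega)\,d_lu_l .
\]
By the Cauchy--Schwarz inequality, $\omega\sum_l ld_l=O(\sqrt{c_1})$. For small
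$c_1$ it follows that $|u_j|\le2$, $|r_j|=O(\sqrt{c_1})$ and
$|r_{j-1}-r_j|\le4\omega\sum_{l\ge j}d_l$. Hardy's inequality in its dual form,
$\sum_j(\sum_{l\ge j}d_l)^2\le4\sum_l(ld_l)^2$, now gives
\[
\sum_{j=1}^{m+1}|r_{j-1}-r_j|^2+\omega^2\sum_{j=1}^m|r_j|^2=O(c_1\omega).
\]
The corresponding expression for $\varphi$ is $O(\omega)$. Expanding the
right-hand side of \eqref{eq:form} around $\varphi$, we obtain
\[
|u_0|^2-|u_1|^2=-\tfrac12\sin2\omega+O(\sqrt{c_1}\,\omega).
\]
This is negative for small $c_1$ and large $m$, and so $|G(\ii\omega)|>1$.
\end{proof}

For fixed $a>0$ and $\Lambda$ polylogarithmic in $m$, the dampings
$d_j=\min\{1,(\Lambda/j)^{1+a}\}$ satisfy $\sum_j(jd_j)^2=o(m)$. Hence
Theorem~\ref{thm:main} becomes false if $\Lambda/\delta_i$ is replaced by
$(\Lambda/\delta_i)^{1+a}$ in \eqref{eq:cond}.

\section{Conclusion}

For symmetric $T$ with $\rho(|T_\alpha|)<1$, and processors that have the
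current values of their own unknowns, the second order Richardson method needs
strong damping only near the interfaces. Further inside, the damping may fall
off like the inverse distance, up to a polylogarithmic factor, and no higher
power of the inverse distance suffices in general. For the Poisson problem on
a fixed number of equal boxes, this restores the accelerated synchronous rate,
up to logarithmic factors, under arbitrary delays.

We do not know whether $\Lambda$ can be replaced by an absolute constant, or
whether the theorem extends to block Jacobi preconditioning. We have made no
numerical experiments, and it remains to be seen how small $\Lambda$ can be
taken in actual computations.

\end{document}
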